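# Learning Stackelberg Policies in Finite Zero-Sum Semi-Markov Games Without Recurrence Assumptions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A defender that commits to a stationary policy against a persistent attacker plays a zero-sum Stackelberg semi-Markov game. Sahabandu et al. stated a convergence theorem for Q-learning in this game, assuming bounded iterates, a unichain structure, and stability of the associated differential equations. We give two algorithms that need none of these assumptions. The game is finite, mean sojourn times are positive, and the payoff is the limiting ratio of expected reward to expected time. Rewards and sojourn times have a finite moment of order $q\in(1,2]$, and every state–action triple is sampled infinitely often. The first algorithm is a two-time-scale Q-learning rule. Almost surely, its estimate and the payoff guaranteed by its policy both converge to the Stackelberg value, even if that value is unattained or differs from the minimax value. The second algorithm is batched and takes $q$ as input. In every such game, both of its errors are almost surely at most $n^{-(1-1/q)+o(1)}$ after $n$ sweeps of the triples. For $q=2$ this exponent is optimal. Whenever a Stackelberg equilibrium exists, its policy pair converges to one. Neither algorithm estimates the transition matrix.**

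***Index Terms*—Semi-Markov games, Stackelberg equilibrium, multichain models, limiting average payoff, Q-learning**

## I. Introduction

An advanced persistent threat (APT) can stay inside a computer system for months, and the defender cannot afford to inspect every information flow during that time. It must choose an inspection policy, knowing that the attacker will study it. Sahabandu, Allen, Moothedath, Bushnell, Lee and Poovendran [1] modeled this problem as a zero-sum Stackelberg semi-Markov game. The defender commits to a randomized stationary policy, the attacker answers with a pure stationary policy, and the payoff is reward per unit time.

Their main result [1, Theorem VI.3] states that a two-time-scale Q-learning algorithm converges to a Stackelberg equilibrium. It assumes that the iterates are bounded, that two limiting differential equations are stable, and that every policy pair induces a unichain with a common recurrent state. It gives no rate.

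The unichain assumption excludes irreversible events, such as the permanent isolation or loss of a host. Removing it changes the problem in three ways. The average-reward optimality equation may have no solution. The best stationary commitment may be worth strictly less than the minimax value, in which case minimax Q-learning aims at the wrong target. The defender's guarantee is also discontinuous in its policy, so a limit of good policies can be bad.

We treat all finite games with positive mean sojourn times, under the moment and sampling assumptions of Section IV. Our contributions are as follows.

- We characterize the Stackelberg value through one-state problems, each solved by a quadratic number of linear programs (Theorem VI.3).
- We give an incremental Q-learning algorithm whose iterates converge almost surely. Its estimate and the guarantee of its policy both tend to the Stackelberg value (Theorem VI.4).
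- We give a batched algorithm for a known moment order. With finite variances, both errors are $n^{-1/2}$ after $n$ sweeps, up to logarithms and a game-dependent constant. Its policy pair converges to an exact Stackelberg equilibrium whenever one exists (Theorem VI.6).
- We show that the exponent $1/2$ cannot be improved (Proposition VI.8).

Thus equilibrium convergence, the conclusion sought in [1], can be achieved under the weakest possible structural condition: that an equilibrium exists. Our recursions differ from those of [1], and Section VII explains why a change is needed.

Section II reviews earlier work and Section III collects tools. Sections IV and V define the game and its solution. Section VI contains the algorithms and main results, Section VII gives examples, and Section VIII concludes. Auxiliary proofs are in the Appendix.

## II. Related Work

Semi-Markov games with the ratio payoff were studied by Lal and Sinha [2] and, in the multichain case, by Mondal [3]. The Big Match [4] shows that stationary policies can fall short of the minimax value. Filar et al. [5] found best stationary policies of a known stochastic game by nonlinear programming.

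The algorithm of [1] extends that of Gosavi [6]. Relative Q-learning was analyzed for Markov decision processes (MDPs) in [7], for zero-sum Markov games under recurrence assumptions in [8], and for weakly communicating semi-Markov decision processes in [9]. Two recent results are closest to ours. Yu and Heidt [10] prove convergence in all multichain MDPs, given the transition graph. Lee [11] obtains an expected duality gap of $\widetilde O(n^{-1/3})$ in zero-sum Markov games, with synchronous samples and a solvable optimality equation.

We allow two players, random sojourn times, an unknown transition graph and arbitrary asynchrony. We also drop the optimality equation and reach exponent $1/2$. Our rate is asymptotic, however, so it does not replace the finite-sample bound of [11] or the span-based bounds for MDPs in [12].

Several of our tools are known.

- Stability of stochastic games under relative changes of the transition probabilities is due to Solan [13]. It already gives a root-$n$ value estimate to a learner that stores the empirical model and solves it globally.
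- The reduction of a ratio to a root-finding problem is Dinkelbach's [14].
- Vanishing discounts inside value iteration go back to Hordijk and Tijms [15].
- Our noise decomposition follows Tsitsiklis [16], and batched backups follow Kearns and Singh [17].
- Nested bisection for sup-norm fixed points appears in [18]. Asadi et al. [19] use a search that tolerates relative errors to approximate the minimax value of a known game.

To our knowledge, the local operator (3), the extraction of a policy from noisy bisection, and the resulting learning theorems are new.

## III. Preliminaries

### A. Notation

For vectors and payoff tables, $\|\cdot\|$ is the largest absolute entry. For square matrices acting on vectors, it is the induced norm. Inequalities are entrywise. We write $u'\approx_\xi u$ if $e^{-\xi}u\le u'\le e^{\xi}u$.

### B. Perturbation of Markov chains

For an $N\times N$ stochastic matrix $P$ and $\lambda\in(0,1)$, put $M_\lambda(P)=\lambda(I-(1-\lambda)P)^{-1}$. Its limit $M_0(P)$ as $\lambda\to0$ is the Cesàro limit of the powers of $P$. The following estimates are of a standard type [13]. We prove them in the Appendix.

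**Lemma III.1.** *Let $P,P'$ be stochastic and $\lambda\in[0,1/2]$.*

1. *If $P'\approx_\xi P$, then $\|M_\lambda(P')-M_\lambda(P)\|\le4N\xi$.*
2. *If every positive entry of $P$ is at least $b$, then $\|M_\lambda(P)-M_0(P)\|\le4\lambda(N/b)^N$.*

### C. Semialgebraic functions

**Proposition III.2** ([20, Ch. 2]).

1. *A semialgebraic function on $(0,1]$ that tends to $0$ as $\eta\to0$ is $O(\eta^\nu)$ for some $\nu>0$.*
2. *(Łojasiewicz inequality.) Let $f$ be continuous and semialgebraic on a compact semialgebraic set, with nonempty zero set $Z$. Then $\operatorname{dist}(x,Z)\le C|f(x)|^\nu$ on that set, for some $C,\nu>0$.*

## IV. Problem Formulation

### A. States, actions and observations

The game $\Gamma$ has a set $\mathcal S$ of $N$ states and an initial state $s_0$. At state $s$, the defender and the attacker have finite nonempty action sets $\mathcal A_D(s)$ and $\mathcal A_A(s)$. Put $D=\max_s|\mathcal A_D(s)|$, and let $\mathcal I$ be the set of triples $i=(s,d,a)$.

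Playing $i$ produces a reward $R$ for the defender, a sojourn time $T\ge0$ and a next state $s'$. These three variables may be dependent. We write $r(i)$ and $\tau(i)$ for the means of $R$ and $T$, and $p(\cdot|i)$ for the law of $s'$. Let $\tau_{\min}$ and $\tau_{\max}$ be the extreme values of $\tau$, and let $p_{\min}$ be the smallest positive transition probability.

**Assumption IV.1.** *We have $\tau_{\min}>0$. For some $q\in(1,2]$, the moment $\mathbb E[|R|^q+T^q]$ is finite at every triple.*

The APT game of [1] with positive sojourn times is a special case, once each empty action set is given a dummy action.

### B. Player policies

As in [1], the defender chooses from the set $X$ of randomized stationary policies $x$, and the attacker from the finite set $Y$ of pure stationary policies $y$. A pair induces a transition matrix $P_{xy}$. For $c\in\mathbb R^{\mathcal I}$, put $c_{xy}(s)=\sum_dx(s,d)\,c(s,d,y(s))$.

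### C. Information available to the learner

The learner knows the states and actions, but not $r$, $\tau$, $p$ or the support of $p$. At each time $t$ it sees a triple $i_t$ and an outcome $(R,T,s')$.

**Assumption IV.2.** *Given the past and $i_t$, the outcome has the law associated with $i_t$. Almost surely, every triple occurs infinitely often.*

The triples may be chosen adaptively and at very different frequencies. If the game has irreversible transitions, this assumption calls for resets or a simulator.

A *sweep* ends as soon as every triple has occurred since the previous sweep ended. Let $n(t)$ be the number of sweeps completed by time $t$. Under round-robin sampling, $n(t)=\lfloor t/|\mathcal I|\rfloor$.

## V. Solution Concept

### A. Limiting average payoff

Following [2], [3], the payoff is the limiting ratio of expected total reward to expected total time:

$$U(x,y)=\frac{[M_0(P_{xy})r_{xy}](s_0)}{[M_0(P_{xy})\tau_{xy}](s_0)}.\tag{1}$$

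In a unichain game this is also the almost sure limit of the ratio in [1, Eq. (5)]. Note that $|U|\le\|r\|/\tau_{\min}$.

### B. Best response and Stackelberg equilibrium

**Definition V.1.** *The guarantee of $x$ is $F(x)=\min_{y\in Y}U(x,y)$, and a minimizer is a best response. The Stackelberg value is $\rho^*=\sup_{x\in X}F(x)$. A pair $(x,y)$ is a Stackelberg equilibrium if $U(x,y)=F(x)=\rho^*$.*

In a unichain game, stationary distributions depend continuously on $x$. Hence $F$ is continuous and an equilibrium exists. Both properties can fail in general.

For $c\in\mathbb R^{\mathcal I}$, put $G^c(x,s)=\min_y[M_0(P_{xy})c_{xy}](s)$. Then $|G^c-G^{c'}|\le\|c-c'\|$. Write $G_\rho$ for $G^{r-\rho\tau}$. The denominator of (1) lies in $[\tau_{\min},\tau_{\max}]$, so

$$G_\rho(x,s_0)=\omega\,(F(x)-\rho)\quad\text{for some }\omega=\omega(x,\rho)\in[\tau_{\min},\tau_{\max}].\tag{2}$$

### C. Policies with a probability floor

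Let $X_b$ be the compact set of policies whose nonzero probabilities are all at least $b$. Every policy lies in some $X_b$ with $b>0$.

**Lemma V.2.**

1. *If $x'\approx_\xi x$ with $\xi\le1$, then $|U(x',y)-U(x,y)|\le C\xi$, where $C$ depends only on $\Gamma$.*
2. *If $x,x'\in X_b$ and $\|x-x'\|\le\delta<b$, then $x'\approx_{\delta/b}x$. In particular, $F$ is continuous on $X_b$.*
3. *The function $F$ is semialgebraic, and $\rho^*-\max_{X_\eta}F=O(\eta^\nu)$ for some $\nu>0$.*

The proof is in the Appendix.

## VI. Algorithms to Solve for Stackelberg Equilibrium

### A. A state-by-state characterization

For a matrix $Q$ indexed by the actions at $s$ and a mixed action $z$, put $h(z,Q)=\min_a\sum_dz(d)Q(d,a)$. Maximizing $h$ over all $z$ gives the usual matrix-game value.

That maximizer may use an action with probability comparable to the discount rate. Such an action has a limited effect on the discounted payoff, yet it can determine the average payoff. We therefore require each action to be either omitted or supported by a non-negligible probability. For $\eta\in(0,1]$, define

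$$\operatorname{val}_\eta Q=\max_{\emptyset\ne B\subseteq\mathcal A_D(s)}\ \min_{d\in B}f(B,d),\qquad f(B,d)=\max_{z\in\Delta(B),\ z(d)\ge\eta}h(z,Q),\tag{3}$$

where $\Delta(B)$ is the set of distributions on $B$. The *selected action* is obtained by taking a maximizing $B$ and averaging, over $d\in B$, the maximizers that define $f(B,d)$. Ties are broken in a fixed way.

More generally, a *rule* $\Phi$ consists of the following data at each state $s$:

- a monotone function $\Phi_s$ of $Q$, with $\Phi_s(0)=0$ and $\Phi_s(Q+u)=\Phi_s(Q)+u$ for constants $u$;
- a selected action $z$ for each $Q$, with $h(z,Q)\ge\Phi_s(Q)$.

Each $\Phi_s$ is then nonexpansive. The rule *covers* $K\subseteq X$ if $h(x(s),Q)\le\Phi_s(Q)$ for all $x\in K$, $s$ and $Q$. It *selects from* $K$ if its selected actions always form a policy in $K$. For example, a product of polytopes $K=\prod_sK_s$ defines the rule $\Phi^K_s(Q)=\max_{z\in K_s}h(z,Q)$, which covers and selects from $K$.

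**Lemma VI.1.** *The operator $\operatorname{val}_\eta$ is a rule that covers $X_\eta$ and selects from $X_{\eta/D}$. It can be computed with at most $D^2$ linear programs. Moreover, $|\operatorname{val}_\eta Q-\operatorname{val}_{\eta'}Q|\le2|\eta-\eta'|\,\|Q\|$.*

The next lemma turns one-state inequalities into average-payoff bounds. For a table $Q\in\mathbb R^{\mathcal I}$, we write $Q(s)$ for its matrix at $s$.

**Lemma VI.2.** *Let $x\in X_b$, $\lambda\in(0,1/2]$, $c\in\mathbb R^{\mathcal I}$ and $V\in\mathbb R^{\mathcal S}$. Let $p'\approx_\theta p$ be a transition kernel, and put*

$$Q=\lambda c+(1-\lambda)p'V,\qquad\beta=4\|c\|\big(N\theta+\lambda(N/(bp_{\min}))^N\big).$$

1. *If $h(x(s),Q(s))\ge V(s)-\delta$ for all $s$, then $G^c(x,\cdot)\ge V-\delta/\lambda-\beta$.*
2. *If $h(x(s),Q(s))\le V(s)+\delta$ for all $s$, then $G^c(x,\cdot)\le V+\delta/\lambda+\beta$.*

These lemmas give a multichain counterpart of [1, Theorem VI.1]. For $\rho\in\mathbb R$ and $\lambda\in(0,1/2]$, define the $(1-\lambda)$-contraction

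$$(HQ)(i)=\lambda\big(r(i)-\rho\tau(i)\big)+(1-\lambda)\sum_{s'}p(s'|i)\operatorname{val}_\eta Q(s').\tag{4}$$

**Theorem VI.3.** *Let $Q^*$ be the fixed point of $H$, and put*

$$V^*(s)=\operatorname{val}_\eta Q^*(s),\qquad\beta=4\lambda\|r-\rho\tau\|\,\big(ND/(\eta p_{\min})\big)^N.$$

*Let $Q$ be any table, and let $x^Q$ be the policy that $\operatorname{val}_\eta$ selects at $Q$. Then for every $x\in X_\eta$ and every $s$,*

$$G_\rho(x,s)-\beta\le V^*(s)\le G_\rho(x^Q,s)+\beta+2\|Q-Q^*\|/\lambda.\tag{5}$$

*Consequently, $V^*$ tends to $g_\rho:=\sup_xG_\rho(x,\cdot)$ when $\eta\to0$ and $\lambda\eta^{-N}\to0$. The Stackelberg value is the only zero of $\rho\mapsto g_\rho(s_0)$.*

The proofs of these three statements are in the Appendix.

### B. Two-time-scale Q-learning

The table is updated at every sample. The estimate of $\rho^*$ is updated once per round.

---

**Algorithm VI.1** Q-learning with a probability floor

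Start with any table $Q$, any number $\rho_1$, and all visit counts equal to zero. In round $k=1,2,\dots$, do the following.

1. Set $\lambda_k=\frac12k^{-1/4}$ and $\eta_k=1/\ln(k+2)$.
2. On observing the $m$-th outcome $(R,T,s')$ of triple $i$, counted from the start of the algorithm, update
$$Q(i)\leftarrow\Big(1-\frac1m\Big)Q(i)+\frac1m\Big[\lambda_k(R-\rho_kT)+(1-\lambda_k)\operatorname{val}_{\eta_k}Q(s')\Big].$$
3. End the round when every count is positive and at least twice its value at the start of the round.
4. Set $\rho_{k+1}=\rho_k+\frac1k\operatorname{sgn}\big(\operatorname{val}_{\eta_k}Q(s_0)\big)$.

At time $t$, output the policy $x_t$ that $\operatorname{val}_{\eta_k}$ selects at the current table $Q_t$.

---

**Theorem VI.4.** *Under Assumptions IV.1 and IV.2, Algorithm VI.1 satisfies, almost surely,*

$$\rho_k\to\rho^*,\qquad F(x_t)\to\rho^*,\qquad Q_t(i)\to\sum_{s'}p(s'|i)\,g_{\rho^*}(s')\quad\text{for all }i.$$

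*In a unichain game, every limit point of $(x_t)$ therefore forms a Stackelberg equilibrium with any of its best responses.*

Let $H_k$, $Q_k^*$ and $V_k^*$ denote the objects of Theorem VI.3 for $(\rho_k,\lambda_k,\eta_k)$. The proof uses the following estimate, which is proved in the Appendix.

**Lemma VI.5.** *Almost surely, $\|Q_t-Q_k^*\|=o(\lambda_k)$, uniformly over the times $t$ in round $k$, including its end.*

*Proof of Theorem VI.4.* Every round ends, by Assumption IV.2. Since $|\rho_k|=O(\log k)$, the number $\beta$ in (5) is $O(k^{-1/4}(\log k)^{N+1})$ and tends to zero. Any fixed policy $x$ eventually belongs to $X_{\eta_k}$. By Lemma VI.5, for $t$ in round $k$,

$$G_{\rho_k}(x,s)-o(1)\le V_k^*(s)\le G_{\rho_k}(x_t,s)+o(1).\tag{6}$$

The number whose sign is used in step 4 is $V_k^*(s_0)+o(1)$.

Fix $\varepsilon>0$ and choose $x$ with $F(x)\ge\rho^*-\varepsilon/2$.

- If $\rho_k\le\rho^*-\varepsilon$, then (2) and (6) give $V_k^*(s_0)\ge\tau_{\min}\varepsilon/2-o(1)$.
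- If $\rho_k\ge\rho^*+\varepsilon$, they give $V_k^*(s_0)\le-\tau_{\min}\varepsilon+o(1)$, because $F(x_t)\le\rho^*$.

So for large $k$, an iterate at distance at least $\varepsilon$ from $\rho^*$ moves toward it by $1/k$. These steps tend to zero and have infinite sum. Hence $\rho_k\to\rho^*$.

We can now replace $\rho_k$ by $\rho^*$ in (6). Since $x$ is arbitrary, both $V_k^*(s)$ and $G_{\rho^*}(x_t,s)$ tend to $g_{\rho^*}(s)$. The limit of $Q_t$ follows from (4) and Lemma VI.5. Finally, $g_{\rho^*}(s_0)=0$, so (2) gives $F(x_t)\to\rho^*$. The last assertion follows from the continuity of $F$ in unichain games. □

### C. The optimal rate and convergence of the policy pair

Value iteration can need about $1/\lambda$ backups, and in general $\lambda$ must be much smaller than the desired error. Bisection needs only a power of $\log(1/\lambda)$ backups. Its sampling errors are relative errors in $p$, which do not grow as $\lambda\to0$, by Lemma III.1.

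Number the states $1,\dots,N$ and put $\kappa=1-1/q$. The algorithm works in epochs. Epoch $k$ uses

$$\xi=k2^{-\kappa k},\qquad\lambda=2^{-k^3},\qquad\varepsilon_k=k^2\xi,\qquad\sigma=(N+1)\xi,\qquad\Theta=(2N+2)\sigma.$$

It also uses the sample means $\hat r,\hat\tau$ of all observations from earlier epochs, which are zero in epoch 1.

There are four routines. The first three share a rule $\Phi$, a reward vector $c$ and a working vector $V\in\mathbb R^N$. Put $L=\|c\|+\Theta$.

**Backup$(\theta)$.** For each triple $i$, take its next $2^k$ observations. Keep the running mean $\overline V(i)$ and the running minimum $\underline V(i)$ of $V(s')$. Return the pessimistic table

$$\hat Q(i)=\lambda(c(i)-\theta)+(1-\lambda)\big[e^{-\theta}\overline V(i)+(1-e^{-\theta})\underline V(i)\big].\tag{7}$$

**Bisect$(j,\theta)$.** If $j=0$, do nothing. Otherwise set $[\mathrm{lo},\mathrm{hi}]=[-L,L]$ and repeat the following steps until $\mathrm{hi}-\mathrm{lo}\le\lambda\xi$.

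1. Set $V(j)=(\mathrm{lo}+\mathrm{hi})/2$ and call Bisect$(j-1,\theta)$.
2. Compute $\hat Q=$ Backup$(\theta)$.
3. If $\Phi_j(\hat Q(j))\ge V(j)$, set $\mathrm{lo}=V(j)$. Otherwise set $\mathrm{hi}=V(j)$.

This routine changes only $V(1),\dots,V(j)$, and leaves them as they were at its last test.

**Solve$(\Phi,c)$.** For $j=N,N-1,\dots,1$, call Bisect$(j,(2j+1)\sigma)$. Return $V$ and the policy that $\Phi$ selects at Backup$(\sigma)$.

**Ratio$(\Phi)$.** Bisect the interval $[-k,k]$ until its length is at most $\xi$. At each midpoint $\rho$, call Solve$(\Phi,\hat r-\rho\hat\tau)$. If $V(s_0)\ge0$, the trial *succeeds* and $\rho$ becomes the lower endpoint. Otherwise $\rho$ becomes the upper endpoint. Return the final lower endpoint and the policy of the last successful trial, or of the last trial if none succeeded.

---

**Algorithm VI.2** Batched learning of a Stackelberg equilibrium

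Start with pure policies $x_0,y_0$, and fix an order on $Y$. In epoch $k=1,2,\dots$, do the following.

1. *Estimate the value.* Let $\rho_k$ be the number returned by Ratio$(\operatorname{val}_\eta)$ with $\eta=2^{-k^2}$.
2. *Search near the last policy.* Put $K_k=\{x\in X:x\approx_{1/k^2}x_{k-1}\}$ and $(\rho',x_k)=$ Ratio$(\Phi^{K_k})$.
3. *Restart if necessary.* For $l=0,1,\dots,k^2$, as long as $\rho'<\rho_k-\varepsilon_k$, replace $(\rho',x_k)$ by Ratio$(\operatorname{val}_{2^{-l}})$.
4. *Choose a response.* For each $y$, run Ratio$(\Phi^{\{x_k\}})$ in the game where the attacker is restricted to $y$. Let $y_k$ be the first $y$ whose returned number is at most $\rho_k+k^{-1/2}$. If there is none, put $y_k=y_{k-1}$.

At time $t$, output $(\rho_k,x_k,y_k)$ for the last completed epoch $k=k(t)$.

---

Apart from the workspace for one-state linear programs, each of our algorithms stores $O(|\mathcal I|)$ real numbers.

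**Theorem VI.6.** *Under Assumptions IV.1 and IV.2, with $q$ known, Algorithm VI.2 has the following properties almost surely.*

1. *With $k=k(t)$ and $n=n(t)$,*
$$|\rho_k-\rho^*|+\big(\rho^*-F(x_k)\big)=O\big(n^{-(1-1/q)}(\log n)^{2N+4}\big).$$
*The implied constant may depend on the game and the sample path.*
2. *If $\Gamma$ has a Stackelberg equilibrium, then $x_k$ converges, $y_k$ is eventually constant, and the limiting pair is a Stackelberg equilibrium.*

Call a backup *good* if the empirical law $\hat p$ of its successor states satisfies $\hat p\approx_\xi p$. The algorithm never computes $\hat p$. The main step of the proof is the next lemma, which is proved in the Appendix.

**Lemma VI.7.** *Suppose that $\Phi$ covers a nonempty set $K\subseteq X_b$ and selects from $X_b$. If all backups in Solve$(\Phi,c)$ are good, its output $(V,x)$ satisfies*

$$G^c(x',s)-\Delta\le V(s)\le G^c(x,s)+\Delta\qquad\text{for all }x'\in K,\ s\in\mathcal S.$$

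*Here $\Delta=C(1+\|c\|)(\xi+\lambda b^{-N})$, and $C$ depends only on $N$ and $p_{\min}$.*

*Proof of Theorem VI.6.*

*Step 1: Sampling errors.* The successive outcomes of each triple are i.i.d., and at least $2^{k-1}$ of them precede epoch $k\ge2$. A mean of $m$ outcomes has error $O(m^{-\kappa}\log m)$ almost surely. This follows from the Marcinkiewicz–Zygmund law for $q<2$ and from the law of the iterated logarithm for $q=2$. Hence

$$\|\hat r-r\|+\|\hat\tau-\tau\|=O(\xi).$$

In particular, $L=O(k)$, and each loop of Bisect makes $O(k^3)$ tests. Thus Solve makes $O(k^{3N})$ backups, Ratio makes $O(k^{3N+1})$, and the whole epoch makes $O(k^{3N+3})$.

For $\xi\le1$, a backup is good if each positive transition probability is estimated within $p_{\min}\xi/2$. Since $\xi\ge k2^{-k/2}$, Hoeffding's inequality bounds the conditional probability of a bad backup by $2N|\mathcal I|e^{-p_{\min}^2k^2/2}$. Apply a union bound to the first $k^{3N+4}$ backups of each epoch, and then the Borel–Cantelli lemma. Almost surely, all backups in all sufficiently late epochs are good. Fix such a sample path.

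*Step 2: Accuracy of Ratio.* Each $x_k$ arises from $x_0$, or from a policy chosen in step 3, by successive moves in step 2. These moves reduce any probability by a total factor of at most $e^{\sum_j1/j^2}<e^2$. So every rule used in epoch $k$ covers a subset $K$ of $X_b$ and selects from $X_b$, where $b=e^{-2}2^{-k^2}/D$. For this $b$ we have $\lambda b^{-N}=O(\xi)$.

At a trial value $\rho$, we have $\|c\|=O(k)$ and $\|c-(r-\rho\tau)\|=O(k\xi)$. Lemma VI.7 and (2) therefore give two implications.

- A successful trial produces $x$ with $F(x)\ge\rho-O(k\xi)$.
- An unsuccessful trial implies $\sup_KF\le\rho+O(k\xi)$.

Since $F$ is bounded, some trial succeeds when $k$ is large, and the initial upper endpoint $k$ exceeds $\sup_KF$. The output $(\hat\rho,\hat x)$ of Ratio thus satisfies

$$\sup_KF-O(k\xi)\le\hat\rho\le F(\hat x)+O(k\xi),\tag{8}$$

uniformly over the calls in epoch $k$. In step 4, (8) holds with $U(\cdot,y)$ in place of $F$.

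*Step 3: The rate.* By Lemma V.2, the floor $2^{-k^2}$ costs only $O(2^{-\nu k^2})$. So (8) gives $|\rho_k-\rho^*|=O(k\xi)=o(\varepsilon_k)$. The same estimate applies to the candidate $l=k^2$ in step 3. For large $k$, that step therefore ends with $\rho'\ge\rho_k-\varepsilon_k$, and

$$F(x_k)\ge\rho^*-2\varepsilon_k.\tag{9}$$

At most $2^k+1$ sweeps end during one backup of epoch $k$. At any time in epoch $k+1$ we thus have $n=O(k^{3N+3}2^k)$. If $k\le2\log_2n$, then

$$\varepsilon_k=k^32^{-\kappa k}=O\big(n^{-\kappa}k^{3+\kappa(3N+3)}\big)=O\big(n^{-\kappa}(\log n)^{2N+4}\big).$$

If $k>2\log_2n$, then $\varepsilon_k=O(2^{-\kappa k/2})=O(n^{-\kappa})$. This proves part 1.

*Step 4: Convergence of the defender's policy.* Suppose $F(x^*)=\rho^*$, and choose $l^*$ with $x^*\in X_{2^{-l^*}}$. By (8), for large $k$ step 3 never proceeds beyond $l^*$. Late restarts therefore lie in $X_{2^{-l^*}/D}$. By the bound on the moves in Step 2 of this proof, all $x_k$ lie in a single set $X_b$ with $0<b\le2^{-l^*}$.

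On this set, $\rho^*-F$ is continuous and semialgebraic, and its zero set $Z$ is nonempty. Proposition III.2 and (9) give

$$\operatorname{dist}(x_{k-1},Z)=O(\varepsilon_{k-1}^{\nu'})=o(k^{-2})\quad\text{for some }\nu'>0.$$

By Lemma V.2, $K_k$ contains a point of $Z$ for all large $k$. Then (8) shows that step 2 returns $\rho'\ge\rho_k-\varepsilon_k$, so there is no restart.

Hence $x_k\approx_{1/k^2}x_{k-1}$ for all large $k$. It follows that $x_k$ converges to some $x_\infty\in X_b$, with $x_k\approx_{1/k}x_\infty$. By continuity on $X_b$, we have $F(x_\infty)=\rho^*$.

*Step 5: Convergence of the attacker's policy.* By (8) and Lemma V.2, the number computed for $y$ in step 4 equals

$$\rho_k+U(x_\infty,y)-\rho^*+O(1/k).$$

The set $Y$ is finite and $U(x_\infty,y)\ge\rho^*$. For large $k$, the policy $y$ therefore passes the test exactly when $U(x_\infty,y)=\rho^*$. So $y_k$ is eventually the first best response to $x_\infty$. □

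### D. A lower bound

**Proposition VI.8.** *Consider one-state games with bounded rewards, unit sojourn times and round-robin sampling. No learner has value error $o(n^{-1/2})$ in probability in every such game. The same holds for the error $\rho^*-F(x)$ of its policy.*

*Proof.* We use the standard two-point argument. Give each player two actions. Let the off-diagonal rewards be $0$, and let the diagonal rewards be Bernoulli$(u)$ and $1$, with $u\in[1/4,3/4]$. If $z$ is the probability of the defender's first action, then

$$F=\min(uz,1-z),\qquad\rho^*=\frac u{1+u},\qquad\rho^*-F\ge\frac14\Big|z-\frac1{1+u}\Big|.$$

Either kind of learner would thus give an estimator $\hat u_n$, based on $n$ Bernoulli samples, with $\sqrt n(\hat u_n-u)\to0$ in probability for every $u$.

Put $\delta_n=1/(4\sqrt n)$ and $\pi_n(u)=\Pr_u(|\hat u_n-u|\ge\delta_n/2)$. For $u\in[1/4,1/2]$, the sample laws at $u$ and $u+\delta_n$ have relative entropy at most $16n\delta_n^2/3=1/3$. Pinsker's inequality gives $\pi_n(u)+\pi_n(u+\delta_n)\ge1/2$. Integration yields $\int_{1/4}^{3/4}\pi_n\ge1/16$, which contradicts dominated convergence. □

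## VII. Examples

**The rate recursion must be changed.** Equation (10) of [1] can be written as

$$\rho^{t+1}-\rho^t=\frac{\gamma_2(t)}{T(t+1)}\,(r-\rho^t\tau),$$

where $T(t)$ is the elapsed time. With $\gamma_2(t)=1/t$ and unit sojourn times, the effective steps have order $t^{-2}$ and are summable.

Take a two-state cycle with rewards $1,0,1,0,\dots$ and steps $t^{-2}$ for $t\ge1$. The first update gives $\rho=1$. Later iterates never fall below $\prod_{j\ge1}(1-(2j)^{-2})=2/\pi$, although $\rho^*=1/2$. So even in a unichain game, the stochastic-approximation hypotheses of [1] cannot simply be deleted while keeping that recursion.

**The minimax operator must be changed.** Add a third action to the Big Match [4]. Sojourn times are $1$. A star means that play moves to an absorbing state where the displayed reward is paid forever.

| | left | right |
|---|---|---|
| wait | $1$ | $0$ |
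| trap | $0^*$ | $1^*$ |
| isolate | $(1/3)^*$ | $(1/3)^*$ |

Let $u$ and $v$ be the probabilities of trapping and isolating. Then $F=v/(3(u+v))$ if $u+v>0$, and $F=0$ otherwise. Thus $\rho^*=1/3$, attained when $u=0<v$.

For every discount rate $\lambda$, the normalized discounted minimax value is $1/2$. Its unique optimal stationary policy has $u=\lambda/(1+\lambda)$ and $v=0$, and so has guarantee $F=0$. Discounted minimax learning therefore targets a worst possible commitment at every discount rate. Algorithm VI.2 converges to an equilibrium.

**An equilibrium need not exist.** Let "wait" have the row $(0,1^*)$ and "trap" the row $(1^*,0^*)$. Trapping with probability $u>0$ gives $F=1-u$, whereas $u=0$ gives $F=0$. The value $\rho^*=1$ is not attained, so the hypothesis in part 2 of Theorem VI.6 is necessary. Theorem VI.4 and part 1 of Theorem VI.6 still apply.

## VIII. Conclusions

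Under a moment condition and persistent sampling, the Stackelberg value of every finite zero-sum semi-Markov game with positive mean sojourn times can be learned from Q-value backups. With finite variances, the value and a policy guaranteeing it can be learned with the optimal exponent $1/2$. The policy pair converges to an equilibrium whenever one exists.

The results have limits. They concern the learned policies, not the reward collected during learning. We claim no rate for Algorithm VI.1. Algorithm VI.2 establishes the achievable exponent but is not designed for large games: its logarithmic factor is exponential in $N$, and epoch $k$ uses numbers with about $k^3$ binary digits. Replacing nested bisection by the polynomial-query search of [19] is a natural next step.

## Appendix

**Proof of Lemma III.1.** A rooted forest declares each state either a root or the child of another state, without cycles. There are at most $N^N$ forests. For $\lambda>0$, put $\mu=\lambda/(1-\lambda)\le1$, and give a forest the weight

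$$\mu^{\#\text{roots}}\prod_{s\text{ not a root}}P(s,\operatorname{parent}(s)).$$

Draw a forest with probability proportional to its weight. The matrix forest theorem [21] states that $M_\lambda(P)(s,s')$ is the probability that the tree containing $s$ has root $s'$.

If $P'\approx_\xi P$, each weight changes by a factor between $e^{-N\xi}$ and $e^{N\xi}$. Hence $M_\lambda(P')\ge e^{-2N\xi}M_\lambda(P)$. Both matrices are stochastic, so their distance is at most $2(1-e^{-2N\xi})\le4N\xi$. The case $\lambda=0$ follows by taking limits.

For part 2, let $\ell$ be the least number of roots in a forest of positive weight. The probability of more than $\ell$ roots is at most $\mu(N/b)^N$. Conditional on exactly $\ell$ roots, the law does not depend on $\lambda$, so it represents $M_0(P)$. The distance is thus at most $2\mu(N/b)^N\le4\lambda(N/b)^N$. □

**Proof of Lemma V.2.** If $x'\approx_\xi x$, then $P_{x'y}\approx_\xi P_{xy}$, and the vectors $r_{xy}$ and $\tau_{xy}$ change by $O(\xi)$. Part 1 follows from Lemma III.1, since the denominator of (1) is at least $\tau_{\min}$.

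In part 2, the two policies have the same support. The ratio of corresponding positive entries, in either order, is at most $1+\delta/b\le e^{\delta/b}$.

For part 3, $M_\lambda(P_{xy})$ is rational in $(\lambda,x)$. By the Tarski–Seidenberg theorem, $M_0(P_{xy})$, $F$ and $\eta\mapsto\rho^*-\max_{X_\eta}F$ are all semialgebraic. The last function tends to zero because the sets $X_\eta$ increase to $X$. Now apply Proposition III.2. □

**Proof of Lemma VI.1.** Monotonicity and the behavior under constants follow from (3).

If $x\in X_\eta$ and $B$ is the support of $x(s)$, then $x(s)$ is feasible for every $f(B,d)$ with $d\in B$. So the rule covers $X_\eta$. The selected action gives probability at least $\eta/D$ to each member of the maximizing set, and zero to other actions. By concavity of $h$, its payoff is at least $\operatorname{val}_\eta Q$.

To compute the operator, use greedy deletion as in [22]. Start with $B=\mathcal A_D(s)$. Record $\min_{d\in B}f(B,d)$, delete a minimizing $d$, and repeat. Let $B^*$ be optimal, and consider the first deletion of some $d\in B^*$. At that moment $B\supseteq B^*$, so the recorded number is

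$$f(B,d)\ge f(B^*,d)\ge\operatorname{val}_\eta Q.$$

The largest recorded number is therefore $\operatorname{val}_\eta Q$. At most $D^2$ linear programs are used.

Finally, let $\eta'<\eta$. An action feasible for $f(B,d)$ at level $\eta'$ becomes feasible at level $\eta$ after moving at most $\eta-\eta'$ of its mass to $d$. This changes $h$ by at most $2(\eta-\eta')\|Q\|$. □

**Proof of Lemma VI.2.** In case 1, every $y$ satisfies $V\le\lambda c_{xy}+(1-\lambda)P'_{xy}V+\delta$. Iterating gives $V\le M_\lambda(P'_{xy})c_{xy}+\delta/\lambda$.

In case 2, choose $y(s)$ to attain the minimum in $h(x(s),Q(s))$. The same iteration gives $V\ge M_\lambda(P'_{xy})c_{xy}-\delta/\lambda$.

In both cases $P'_{xy}\approx_\theta P_{xy}$, and the positive entries of $P_{xy}$ are at least $bp_{\min}$. By Lemma III.1, replacing $M_\lambda(P'_{xy})$ with $M_0(P_{xy})$ costs at most $\beta$. □

**Proof of Theorem VI.3.** For $x\in X_\eta$, we have $h(x(s),Q^*(s))\le V^*(s)$. For the selected policy, nonexpansiveness gives

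$$h(x^Q(s),Q^*(s))\ge\operatorname{val}_\eta Q(s)-\|Q-Q^*\|\ge V^*(s)-2\|Q-Q^*\|.$$

Lemma VI.2, with $p'=p$ and $b=\eta/D$, now gives (5). Taking $Q=Q^*$ proves the convergence of $V^*$, since each fixed policy eventually lies in $X_\eta$. By (2), $g_\rho(s_0)$ is positive for $\rho<\rho^*$, zero for $\rho=\rho^*$, and negative for $\rho>\rho^*$. □

**Proof of Lemma VI.5.**

*Noise.* At a time $t$ in round $k$, let $\zeta_t$ be the bracket in step 2 of Algorithm VI.1 minus $(H_kQ_t)(i_t)$. Let $\Lambda_t$ be one plus the largest norm of any table or $\rho$-iterate up to time $t$. The variables $\zeta_t/\Lambda_t$ are martingale differences with uniformly bounded conditional $q$-th moments.

Fix $\alpha\in(0,1-1/q)$ and a triple $i$, with visit times $t_1<t_2<\cdots$. A martingale converges almost surely if the conditional $q$-th moments of its increments are summable, for $q\in[1,2]$ [23, Theorem 2.17]. Since $(1-\alpha)q>1$, the series $\sum_mm^{\alpha-1}\zeta_{t_m}/\Lambda_{t_m}$ converges almost surely. The weights $m^{1-\alpha}\Lambda_{t_m}$ are nondecreasing, so summation by parts gives

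$$\Big|\frac1m\sum_{j\le m}\zeta_{t_j}\Big|\le C\Lambda_{t_m}m^{-\alpha}$$

for an almost surely finite $C$.

Let $W_t(i)$ be this average over the updates of $i$ before time $t$. Let $\bar\Lambda_k$ be the value of $\Lambda$ at the end of round $k$. All counts in round $k\ge2$ are at least $2^{k-2}$. After enlarging $C$, we have throughout that round

$$\|W_t\|\le w_k:=C\bar\Lambda_k2^{-\alpha k}.$$

*One round.* The table $Z_t=Q_t-W_t$ is updated by

$$Z(i)\leftarrow(1-1/m)Z(i)+(H_kQ_t)(i)/m.$$

Let $\delta_k$ be its distance from $Q_k^*$ at the start of round $k$, and put $E=\delta_k+w_k/\lambda_k$. Whenever $\|Z_t-Q_k^*\|\le E$, we have

$$\|H_kQ_t-Q_k^*\|\le(1-\lambda_k)(E+w_k)\le E-\lambda_k\delta_k.$$

By induction, $\|Z_t-Q_k^*\|\le E$ throughout the round. Hence

$$\|Q_t-Q_k^*\|\le\delta_k+2w_k/\lambda_k.\tag{10}$$

At the end of the round, the new targets carry at least half the weight in every coordinate. The distance from $Z$ to $Q_k^*$ is then at most $E-\lambda_k\delta_k/2$.

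*Motion of the fixed point.* We have $\|Q_k^*\|\le\|r-\rho_k\tau\|=O(\log k)$. Each of $\rho_k,\lambda_k,\eta_k$ changes by $O(1/k)$ between rounds. Lemma VI.1 and contraction give

$$\|Q_{k+1}^*-Q_k^*\|\le\|H_{k+1}Q_k^*-H_kQ_k^*\|/\lambda_{k+1}=O(k^{-3/4}\log k).$$

Therefore

$$\delta_{k+1}\le(1-\lambda_k/2)\delta_k+w_k/\lambda_k+O(k^{-2/3}).\tag{11}$$

*Stability and tracking.* Choose $k_0\ge2$ with $\sum_{j\ge k_0}C2^{-\alpha j}/\lambda_j\le1/4$. Summing (11) and using (10), every table in rounds $k_0,\dots,k$ has norm at most $O(k)+\bar\Lambda_k/2$. The earlier tables are finite in number, and $|\rho_k|=O(\log k)$. Thus $\bar\Lambda_k\le O(k)+\bar\Lambda_k/2$, so $\bar\Lambda_k=O(k)$.

It follows that $w_k/\lambda_k$ decays exponentially, and (11) becomes

$$\delta_{k+1}\le\big(1-\tfrac14k^{-1/4}\big)\delta_k+O(k^{-2/3}).$$

Induction gives $\delta_k=O(k^{-5/12})=o(\lambda_k)$. Now apply (10). □

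**Proof of Lemma VI.7.**

*Exact operators.* For $\theta\in[0,\Theta]$, let $Q^\theta[V]$ be the table (7) with the true mean of $V(s')$ and its true minimum over the support of $p(\cdot|i)$. Put

$$(\Psi^\theta V)(s)=\Phi_s(Q^\theta[V](s)).$$

This is a monotone $(1-\lambda)$-contraction that maps $[-L,L]^N$ into itself. Decreasing $\theta$ by $u$ increases it by at least $\lambda u$.

In a good backup, the empirical and true supports agree. The bracket in (7) equals $\underline V+e^{-\theta}\hat p(V-\underline V)$, and $V-\underline V\ge0$ on the support. Therefore

$$Q^{\theta+\xi}[V]\le\hat Q\le Q^{\theta-\xi}[V].\tag{12}$$

For $0\le j\le N$, let $v_j^\theta[V]$ be the unique vector that agrees with $V$ at states above $j$ and is fixed by $\Psi^\theta$ at states $1,\dots,j$. It depends only on $V(j+1),\dots,V(N)$, and lies in $[-L,L]^N$ when those entries lie in $[-L,L]$. It is monotone and nonexpansive in those entries and nonincreasing in $\theta$. Also $v_0^\theta[V]=V$.

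For $j\ge1$, write $z_j^\theta=v_j^\theta[V](j)$. We use three facts.

- **(a)** We have $z_j^{\theta-\xi}\ge z_j^\theta+\lambda\xi$. This follows by comparing the two fixed-point equations at $j$.
- **(b)** We have $(\Psi^\theta v_{j-1}^\theta[V])(j)\ge V(j)$ if and only if $V(j)\le z_j^\theta$. Indeed, the left side is a $(1-\lambda)$-Lipschitz function of $V(j)$ with fixed point $z_j^\theta$.
- **(c)** If $V(j)\le z_j^\theta$, then $v_{j-1}^\theta[V]\le v_j^\theta[V]$. The same holds with both inequalities reversed. This follows from monotonicity, since the vectors coincide when $V(j)=z_j^\theta$.

*One bisection.* We claim that if $(j+1)\xi\le\theta\le\Theta-(j+1)\xi$, then Bisect$(j,\theta)$ ends with

$$v_j^{\theta+(j+1)\xi}[V]\le V\le v_j^{\theta-(j+1)\xi}[V].\tag{13}$$

This is trivial for $j=0$. Let $j\ge1$. By induction, at each test we have

$$v_{j-1}^{\theta+j\xi}[V]\le V\le v_{j-1}^{\theta-j\xi}[V].\tag{14}$$

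If the test raises lo, then (12) and (14) give

$$V(j)\le(\Psi^{\theta-\xi}V)(j)\le\big(\Psi^{\theta-j\xi}v_{j-1}^{\theta-j\xi}[V]\big)(j).$$

So $V(j)\le z_j^{\theta-j\xi}$ by (b). If the test lowers hi, the symmetric argument gives $V(j)>z_j^{\theta+j\xi}$.

These two thresholds stay fixed during the call and lie in $[-L,L]$. Hence $\mathrm{lo}\le z_j^{\theta-j\xi}$ and $\mathrm{hi}\ge z_j^{\theta+j\xi}$ throughout. At termination, $V(j)$ is an endpoint of an interval of length at most $\lambda\xi$. By (a),

$$z_j^{\theta+(j+1)\xi}\le V(j)\le z_j^{\theta-(j+1)\xi}.$$

Combining this with (14), monotonicity in $\theta$, and (c) proves (13).

*The final vector.* From now on, $V$ is the vector returned by Solve. After its call at level $j$, the entries $j,\dots,N$ never change. Since $(j+1)\xi\le\sigma$, (13) gives

$$z_j^{(2j+2)\sigma}\le V(j)\le z_j^{2j\sigma},\qquad j=1,\dots,N.\tag{15}$$

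We show by induction that $V\ge v_j^{(2j+2)\sigma}[V]$. Equality holds for $j=0$. For $j\ge1$, the left side of (15) and (c) give

$$V\ge v_{j-1}^{2j\sigma}[V]\ge v_{j-1}^{(2j+2)\sigma}[V]\ge v_j^{(2j+2)\sigma}[V].$$

Taking $j=N$ shows that $V\ge v$, where $v$ is the fixed point of $\Psi^\Theta$. Moreover, the right side of (15) and (b) give, for every $j\ge1$,

$$(\Psi^{2\sigma}V)(j)\ge(\Psi^{2j\sigma}V)(j)\ge\big(\Psi^{2j\sigma}v_{j-1}^{2j\sigma}[V]\big)(j)\ge V(j).\tag{16}$$

*The returned policy.* By (12), the last backup satisfies $Q^{2\sigma}[V]\le\hat Q\le Q^0[V]$. Using (16),

$$h(x(s),Q^0[V](s))\ge h(x(s),\hat Q(s))\ge\Phi_s(\hat Q(s))\ge(\Psi^{2\sigma}V)(s)\ge V(s).$$

Part 1 of Lemma VI.2, with $p'=p$ and $\delta=0$, gives $V\le G^c(x,\cdot)+\Delta$.

*The covered policies.* For each $i$, choose a minimizer of $v$ in the support of $p(\cdot|i)$. Let $p'(\cdot|i)$ be $e^{-\Theta}p(\cdot|i)$ plus mass $1-e^{-\Theta}$ at that minimizer. Then

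$$p'\approx_{\Theta/p_{\min}}p,\qquad Q^\Theta[v]=\lambda c+(1-\lambda)p'v-\lambda\Theta.$$

For $x'\in K$, the covering property gives $h(x'(s),Q^\Theta[v](s))\le v(s)$. Apply part 2 of Lemma VI.2 with $\delta=\lambda\Theta$. Since $\Theta=2(N+1)^2\xi$, we obtain

$$G^c(x',\cdot)\le v+\Delta\le V+\Delta.\qquad\square$$
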